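\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathsf{X}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Reg}{\mathsf{R}}
\newcommand{\Cells}{\mathcal{Q}}
\newcommand{\Roots}{\mathcal{K}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Ha}{\mathcal{H}^\alpha}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Ceq}{C_{\mathrm{eq}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vol}{\operatorname{vol}}

\title{Rate-Optimal Kernel Quadrature by Moment Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel quadrature estimates an integral from $n$ optimally weighted function values. For Sobolev kernels of integer order $\alpha>d/2$ on $[0,1]^d$ or $\mathbb{R}^d$, Bandoni, Robert and Stoehr bound its worst-case error by a multiple of $n^{-\alpha/d}J(p)^{1/2}$, where $J(p)$ is a functional of the design density that is smallest at a power of the integration density. Their proof controls a kernel interpolant through a sampling inequality for functions with scattered zeros. We prove the same theorem, under the same assumptions, without interpolation. On each cell of their partition, Carath\'eodory's theorem replaces the integration measure by a few atoms with the same moments of degree less than $\alpha$, and Taylor's formula bounds the resulting error. The argument requires no information on the position of the nodes within a cell. It gives an explicit constant and shows that non-negative weights suffice. The bound for independent samples follows from the same estimate.
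\end{abstract}

\noindent\textbf{Keywords:} Bayesian Quadrature, Moment Matching, Positive Weights, Sobolev Spaces, Minimax Rates

\section{Introduction}
\label{sec:intro}

Many statistical quantities are integrals of functions that are expensive to evaluate, so the evaluation points have to be chosen with care. When the integrand is smooth, kernel quadrature, also known as Bayesian quadrature, turns a good choice of points into fast convergence \citep{briol2019}. For Lebesgue integration on the unit cube and Sobolev smoothness $\alpha>d/2$, the best worst-case error with $n$ points is of order $n^{-\alpha/d}$ \citep{novak1988}.

For an integration measure $\Pi$ with a non-uniform density $\pi$, the points should also adapt to $\pi$. The main theorem of \citet[Theorem~2]{brs2026} quantifies this on both $[0,1]^d$ and $\mathbb{R}^d$. Designs built from a dyadic partition adapted to a density $p$ have an error of order at most $n^{-\alpha/d}J(p)^{1/2}$, where $J(p)=\int p^{-2\alpha/d}\pi^2$, and $J$ is minimised by $p^\star\propto\pi^{2d/(2\alpha+d)}$. The analytic work in their proof is done by the sampling inequality of \citet{nww2005}. Recent general results also give the order $n^{-\alpha/d}$ on bounded domains, in terms of singular numbers \citep{nsu2026} or entropy numbers \citep{ks2026}. To recover the theorem from them, one would still have to estimate these numbers in terms of $J(p)$.

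A classical alternative to interpolation is to use positive rules that are exact on polynomials. Such rules exist with few nodes \citep{richter1957,tchakaloff1957}, and their error is at most twice the total mass times the error of best uniform approximation, an observation used by \citet{novak1986}. \citet{litterer2012} apply moment matching locally, on small balls, and \citet[Appendix~I]{huang2026} use equal-weight polynomial designs on adaptive partitions for densities bounded above and below. Piecewise polynomial approximation of Sobolev functions on adaptive dyadic partitions goes back to \citet{birman1967}.

In this paper, we show that these classical ideas give a short and self-contained proof of the theorem of \citet{brs2026}. We keep their partition, which is part of the assumptions, together with their count of its cells, their summation over the cells and the tail, and their minimisation of $J$. The kernel interpolant, the subdivision of the cells, the fill distance, the cone condition and the sampling inequality are all removed. In their place, we use Carath\'eodory's theorem once and Taylor's formula once.

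\paragraph*{Outline}
Sections~\ref{sec:notations} and~\ref{sec:bq} contain the notation and the background. Section~\ref{sec:main} explains the argument and states the results, and Section~\ref{sec:discussion} compares the two proofs. Appendix~\ref{app:proofs} contains all proofs.

\section{Notations}
\label{sec:notations}

The domain $\X$ is $[0,1]^d$ or $\mathbb{R}^d$. The probability measures $\Pi$ and $P$ on $\X$ have Lebesgue densities $\pi$ and $p$, and $\mu(f)$ is the integral of $f$ against a measure $\mu$. Cubes are closed and axis-parallel. A cube $\Q$ has side $\ell_\Q>0$, and $\langle h\rangle_\Q$ is the Lebesgue average of $h$ over $\Q$.

For an integer $\alpha>d/2$, the Sobolev norm on $\X$ and the seminorm on a cube are given by
\[
\lVert f\rVert_{\Ha}^2=\sum_{\lVert\beta\rVert_1\le\alpha}\int_\X(\partial^\beta f)^2\dd x,
\qquad
\lvert f\rvert_{\Ha(\Q)}^2=\sum_{\lVert\beta\rVert_1=\alpha}\int_\Q(\partial^\beta f)^2\dd x.
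\]
As usual, elements of $\Ha=\Ha(\X)$ are identified with their continuous representatives. The reproducing kernel Hilbert space of a positive-definite kernel $k$ on $\X$ is $\Hk$. We write $\Pol$ for the space of polynomials of total degree less than $\alpha$, and we set
\[
m=\dim\Pol=\binom{\alpha-1+d}{d},
\qquad
\kappa=\frac{d^\alpha}{(\alpha-1)!\,(\alpha-d/2)}.
\]

\section{Bayesian Quadrature}
\label{sec:bq}

\paragraph*{Problem formulation}
A rule is a signed measure $\nu=\sum_iw_i\delta_{x_i}$ with finitely many distinct nodes $x_i\in\X$. Its total variation and its worst-case error are
\[
\lVert\nu\rVert=\sum_i\lvert w_i\rvert,
\qquad
e(\nu)=\sup_{\lVert f\rVert_{\Hk}\le1}\lvert\Pi(f)-\nu(f)\rvert.
\]
For a design $\mathbf{x}_{1:n}=(x_1,\dots,x_n)$ of distinct points, the Bayesian quadrature rule $\widehat\Pi_n$ has the weights that solve
\begin{equation}
\label{eq:normal}
\sum_{j=1}^nk(x_i,x_j)\,w_j=\Pi(k(\cdot,x_i)),\qquad 1\le i\le n.
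\end{equation}
When $k$ is bounded, $\Pi$ is a bounded functional on $\Hk$. If $\mu_\Pi$ is its representer, then $e(\nu)=\lVert\mu_\Pi-\sum_iw_ik(\cdot,x_i)\rVert_{\Hk}$, and \eqref{eq:normal} are the normal equations for minimising this norm. Hence
\begin{equation}
\label{eq:optimal}
e(\widehat\Pi_n)\le e(\nu)\qquad\text{for every rule $\nu$ with nodes among $x_1,\dots,x_n$.}
\end{equation}
This is the only property of $\widehat\Pi_n$ that we use.

\paragraph*{The route through interpolation}
The rule $\widehat\Pi_n$ integrates the kernel interpolant of $f$, and \citet{brs2026} bound the interpolation residual uniformly on each cell. This requires the values at the nodes to determine polynomials stably throughout the cell. They therefore subdivide each cell and put a node in every subcube, until the fill distance is below the threshold of \citet[Theorem~2.12]{nww2005}. That theorem in turn combines a stability estimate for polynomials under a cone condition, averaged Taylor polynomials, and a covering by star-shaped sets.

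\section{Moment Matching for Kernel Quadrature}
\label{sec:main}

\subsection{Main idea}

By \eqref{eq:optimal}, it is enough to exhibit one good rule. Suppose that a rule $\nu_\Q$ on a cube $\Q$ has non-negative weights and agrees on $\Pol$ with the restriction of $\Pi$ to $\Q$. Since $\Pol$ contains the constants, the weights add up to $\Pi(\Q)$. Thus
\[
\left\lvert\int_\Q f\dd\Pi-\nu_\Q(f)\right\rvert\le2\,\Pi(\Q)\max_\Q\lvert f-q\rvert,\qquad q\in\Pol,
\]
wherever the nodes lie in $\Q$. Carath\'eodory's theorem provides such a rule with at most $m$ nodes, and Taylor's formula provides a good $q$. Summing over the cells leads to $\sum_\Q\ell_\Q^{2\alpha-d}\Pi(\Q)^2$, which the assumptions control directly.

\subsection{Stopping partitions and assumptions}

The setting is that of \citet{brs2026}. Put
\[
J(p)=\int_\X p^{-2\alpha/d}\pi^2\dd x,
\qquad
\gamma=\frac{2d}{2\alpha+d},
\qquad
Z_\gamma=\int_\X\pi^\gamma\dd x\in(0,\infty].
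\]
The integrand of $J$ is read as $0$ on $\{\pi=0\}$ and as $+\infty$ on $\{p=0<\pi\}$. When $Z_\gamma$ is finite, let $p^\star=\pi^\gamma/Z_\gamma$.

\paragraph*{Stopping partitions}
For each integer $M\ge M_0$, where $M_0\ge2$, let $\Roots_M$ be a finite family of cubes in $\X$ with disjoint interiors, called roots. Write $\Reg_M$ for their union and $\tau_M=P(\Reg_M)/M$. Halving all sides of a cube gives its $2^d$ children. The dyadic cubes of $\Roots_M$ are the roots and all their descendants, and $\widehat\Q$ denotes the parent of a non-root cube $\Q$. The stopping partition $\Cells_M$ consists of the dyadic cubes that are maximal among those with $P(\Q)\le\tau_M$. We call them cells, and we set
\[
J_M(p)=\sum_{\Q\in\Cells_M}\vol(\Q)\,\langle p\rangle_\Q^{-2\alpha/d}\langle\pi\rangle_\Q^2.
\]

\paragraph*{Assumptions}
\begin{itemize}
\item[\textbf{(H1)}] $\sup_{x\in\X}k(x,x)<\infty$.
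\item[\textbf{(H2)}] $\Hk=\Ha$ with equivalent norms, for an integer $\alpha>d/2$. We fix $\Ceq$ such that $\lVert f\rVert_{\Ha}\le\Ceq\lVert f\rVert_{\Hk}$ for all $f\in\Hk$.
\item[\textbf{(H3)}] For some $D\ge1$ and all $M\ge M_0$: (i) $P(\Reg_M)\ge1/2$; (ii) all roots have $P$-mass exceeding $\tau_M$; (iii) $P(\widehat\Q)\le DP(\Q)$ for each non-root dyadic cube with $P(\Q)\le\tau_M$. In addition, one of the following holds.
\begin{itemize}
\item[\textbf{(B)}] $\X=[0,1]^d$ and $\Roots_M=\{\X\}$.
\item[\textbf{(U)}] $\X=\mathbb{R}^d$ and $\Reg_M\uparrow\mathbb{R}^d$.
\end{itemize}
\item[\textbf{(H4)}] $T=\sup_{M\ge M_0}M^{2\alpha/d}\int_{\X\setminus\Reg_M}\pi^2\dd x<\infty$.
\item[\textbf{(H5)}] $J(p)<\infty$ and $\lim_{M\to\infty}J_M(p)=J(p)$.
\end{itemize}
In case \textbf{(B)}, condition \textbf{(H4)} holds automatically with $T=0$, so both domains are treated together.

\subsection{Error bounds}

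\subsubsection{Deterministic designs}

The following statement is Theorem~2 of \citet{brs2026}, with an explicit constant and the additional conclusion on the weights.

\begin{theorem}
\label{thm:main}
Under \textbf{\upshape(H1)}--\textbf{\upshape(H5)}, there is an $n_0$ such that each $n\ge n_0$ admits a design $\mathbf{x}_{1:n}$ with
\begin{equation}
\label{eq:main}
\sup_{\lVert f\rVert_{\Hk}\le1}\lvert\Pi(f)-\widehat\Pi_n(f)\rvert\le C_0\,n^{-\alpha/d}J(p)^{1/2},
\end{equation}
where
\[
C_0=\Ceq\,(2mD)^{\alpha/d}\left(8\kappa^2+T/Z_\gamma^{2/\gamma}\right)^{1/2}.
\]
A rule with non-negative weights on the same nodes also satisfies this bound.

Furthermore, every probability density $p$ on $\X$ satisfies $J(p)\ge Z_\gamma^{2/\gamma}$. In particular, $J$ is identically infinite when $Z_\gamma=\infty$. When $Z_\gamma<\infty$, equality holds exactly when $p=p^\star$ almost everywhere.
\end{theorem}

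\begin{remark}
The constant $C_0$ involves only $d$, $\alpha$, $D$, $\Ceq$ and $T/Z_\gamma^{2/\gamma}$, as in Remark~3 of \citet{brs2026}. The nodes and the non-negative weights use no feature of the kernel other than $\alpha$.
\end{remark}

\subsubsection{Random designs}

When the nodes are sampled, we match the moments with signed weights of total variation at most $2\Pi(\Q)$ on each cell. The estimate behind Theorem~\ref{thm:main} then gives Corollary~4 of \citet{brs2026}.

\begin{corollary}
\label{cor:random}
Assume \textbf{\upshape(H1)}--\textbf{\upshape(H5)}, let $c>0$, and draw $x_1,\dots,x_n$ independently from $p$. For all sufficiently large $n$, the bound
\[
e(\widehat\Pi_n)\le C_1\left(\frac{n}{\log n}\right)^{-\alpha/d}J(p)^{1/2}
\]
holds with probability at least $1-n^{-c}$, where
\[
C_1=\Ceq\left\{4(c+1)D^{s+1}\right\}^{\alpha/d}\left(18\kappa^2+T/Z_\gamma^{2/\gamma}\right)^{1/2},
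\qquad s=\lceil\log_2(4d\alpha^2)\rceil.
\]
\end{corollary}

\section{Discussion}
\label{sec:discussion}

A sampling inequality shows that the nodes recover the integrand at every point of a cell. Theorem~\ref{thm:main} only asks them to recover one integral per cell, and for this purpose positivity of the weights already ensures stability. Of the ingredients of the sampling inequality, only the averaged Taylor polynomial remains, and on a cube its error can be bounded in a few lines. The constants can therefore be computed. For the Mat\'ern $3/2$ kernel in dimension one, for instance, $\alpha=2$, each cell carries at most two nodes, and $\kappa=2/3$.

Our nodes depend on the moments of $\Pi$ on the cells, whereas those of \citet{brs2026} depend on the partition alone. Designs of the latter kind are covered by Lemma~\ref{lem:signed}, at the cost of $2^{ds}$ nodes per cell instead of $m$. That lemma is the only place where the geometry of the nodes enters, and Theorem~\ref{thm:main} does not use it. We do not address the question, raised by \citet{brs2026}, of whether $p^\star$ minimises the exact leading constant of the error.

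\appendix

\section{Proofs}
\label{app:proofs}

Apart from calculus and the inequalities of Cauchy--Schwarz and Jensen, the proof of Theorem~\ref{thm:main} uses two textbook facts. The first is Carath\'eodory's theorem: the convex hull of a compact set $S\subset\mathbb{R}^N$ is compact, and each of its points is a convex combination of at most $N+1$ points of $S$ \citep[Section~17]{rockafellar1970}. The second is that the restrictions to $\X$ of functions in $C_c^\infty(\mathbb{R}^d)$ are dense in $\Ha$ \citep[Theorem~3.22]{adams2003}.

\subsection{Preliminaries}

We first count the cells, following \citet{brs2026}. Assume \textbf{(H3)} and let $M\ge M_0$. Each point of $\Reg_M$ lies in a decreasing chain of dyadic cubes that starts at a root. The masses along the chain tend to zero, and the first cube of mass at most $\tau_M$ is a cell. Thus the cells cover $\Reg_M$, and by maximality their interiors are disjoint. By (ii), each cell has a parent, whose mass exceeds $\tau_M$. Condition (iii) and the identity $\sum_{\Q\in\Cells_M}P(\Q)=M\tau_M$ then give
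\begin{equation}
\label{eq:cells}
\frac{\tau_M}{D}<P(\Q)\le\frac1M\quad\text{for }\Q\in\Cells_M,
\qquad\qquad
\lvert\Cells_M\rvert\le DM.
\end{equation}

The next lemma is the classical bound for the averaged Taylor polynomial \citep[see][]{dupont1980}, which we prove in full.

\begin{lemma}
\label{lem:taylor}
For every cube $\Q$ and every $f\in C^\infty(\mathbb{R}^d)$, there is a $q\in\Pol$ with
\[
\max_\Q\lvert f-q\rvert\le\kappa\,\ell_\Q^{\alpha-d/2}\lvert f\rvert_{\Ha(\Q)}.
\]
\end{lemma}

\begin{proof}
Write $\ell=\ell_\Q$ and $g=\{\sum_{\lVert\beta\rVert_1=\alpha}(\partial^\beta f)^2\}^{1/2}$. Let $q_y\in\Pol$ be the Taylor polynomial of $f$ of degree $\alpha-1$ at $y$, and let $q\in\Pol$ be the average of $q_y$ over $y\in\Q$. For $x,y\in\Q$, the derivative of $f$ of order $\alpha$ along the vector $x-y$ is a sum of $d^\alpha$ terms, each bounded by $\ell^\alpha g$. Taylor's formula therefore gives
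\[
\lvert f(x)-q_y(x)\rvert\le\frac{(d\ell)^\alpha}{(\alpha-1)!}\int_0^1t^{\alpha-1}g\big(x+t(y-x)\big)\dd t.
\]
Fix $x$ and average over $y$. For $0<t\le1$, the point $x+t(y-x)$ ranges uniformly over a subcube of $\Q$ of side $t\ell$. By the Cauchy--Schwarz inequality, the average of $g$ on this subcube is at most $(t\ell)^{-d/2}\lvert f\rvert_{\Ha(\Q)}$. The claim follows from $\int_0^1t^{\alpha-1-d/2}\dd t=1/(\alpha-d/2)$.
\end{proof}

\subsection{The error of a matched rule}

\begin{definition}
A rule $\nu$ is $\Lambda$-matched at level $M$ if $\nu=\sum_{\Q\in\Cells_M}\nu_\Q$, where each $\nu_\Q$ is a rule with nodes in $\Q$ such that
\begin{equation}
\label{eq:matched}
\nu_\Q(q)=\int_\Q q\dd\Pi\quad\text{for all }q\in\Pol,
\qquad\qquad
\lVert\nu_\Q\rVert\le\Lambda\,\Pi(\Q).
\end{equation}
\end{definition}

We take $\Lambda=1$ for Theorem~\ref{thm:main} and $\Lambda=2$ for Corollary~\ref{cor:random}.

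\begin{proposition}
\label{prop:matched}
Assume \textbf{\upshape(H1)}--\textbf{\upshape(H4)}. If $\nu$ is $\Lambda$-matched at a level $M\ge M_0$, then
\[
e(\nu)\le\Ceq\,M^{-\alpha/d}\left\{(1+\Lambda)^2\kappa^2J_M(p)+T\right\}^{1/2}.
\]
\end{proposition}

\begin{proof}
By \textbf{(H1)} and \textbf{(H2)}, the functional $\Pi-\nu$ is continuous on $\Ha$, so it suffices to bound it on smooth functions $f$. On each cell, \eqref{eq:matched} allows us to subtract from $f$ the polynomial of Lemma~\ref{lem:taylor} without changing $\int_\Q f\dd\Pi-\nu_\Q(f)$. Since the faces of the cells are $\Pi$-null,
\begin{align*}
\lvert\Pi(f)-\nu(f)\rvert
&\le(1+\Lambda)\kappa\sum_{\Q\in\Cells_M}\ell_\Q^{\alpha-d/2}\,\Pi(\Q)\,\lvert f\rvert_{\Ha(\Q)}
+\lVert\pi\rVert_{L^2(\X\setminus\Reg_M)}\lVert f\rVert_{L^2(\X)}\\
&\le\bigg\{(1+\Lambda)^2\kappa^2\sum_{\Q\in\Cells_M}\ell_\Q^{2\alpha-d}\,\Pi(\Q)^2+TM^{-2\alpha/d}\bigg\}^{1/2}\Ceq\lVert f\rVert_{\Hk}.
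\end{align*}
The second line uses the Cauchy--Schwarz inequality, \textbf{(H4)}, and $\sum_\Q\lvert f\rvert_{\Ha(\Q)}^2+\lVert f\rVert_{L^2(\X)}^2\le\lVert f\rVert_{\Ha}^2$. Finally,
\[
\ell_\Q^{2\alpha-d}\,\Pi(\Q)^2=P(\Q)^{2\alpha/d}\,\vol(\Q)\,\langle p\rangle_\Q^{-2\alpha/d}\langle\pi\rangle_\Q^2,
\]
and $P(\Q)\le1/M$, so the sum in braces is at most $M^{-2\alpha/d}J_M(p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{The minimum of $J$.} The inequality $J(p)\ge Z_\gamma^{2/\gamma}$ is trivial if $J(p)=\infty$. If $J(p)<\infty$, then $\pi=0$ almost everywhere on $\{p=0\}$. Let $W=\pi^\gamma/p$ on $\{p>0\}$. Since $2/\gamma=1+2\alpha/d>1$, Jensen's inequality gives
\[
J(p)=P(W^{2/\gamma})\ge P(W)^{2/\gamma}=Z_\gamma^{2/\gamma}.
\]
Equality forces $W$ to equal $Z_\gamma$ almost surely under $P$, that is, $p=p^\star$ almost everywhere. Conversely, if $Z_\gamma<\infty$, substitution gives $J(p^\star)=Z_\gamma^{2/\gamma}$.

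\medskip\noindent
\emph{The nodes.} Let $\Phi:\mathbb{R}^d\to\mathbb{R}^{m-1}$ list the non-constant monomials in $\Pol$, and let $\Q$ be a cell with $\Pi(\Q)>0$. The mean of $\Phi$ under $\Pi(\,\cdot\mid\Q)$ belongs to the convex hull of $\Phi(\Q)$, because this hull is closed. By Carath\'eodory's theorem, the mean is a convex combination $\sum_{i=1}^m\lambda_i\Phi(y_i)$ with $y_i\in\Q$. The rule
\[
\nu_\Q=\Pi(\Q)\sum_{i=1}^m\lambda_i\delta_{y_i}
\]
thus satisfies \eqref{eq:matched} with $\Lambda=1$. If $\Pi(\Q)=0$, take $\nu_\Q=0$. By \eqref{eq:cells}, the sum $\nu=\sum_{\Q\in\Cells_M}\nu_\Q$ is a $1$-matched rule with non-negative weights and at most $mDM$ nodes.

\medskip\noindent
\emph{The level.} Choose $M=\lfloor n/(mD)\rfloor$. For all large $n$, we have $M\ge M_0$ and $M\ge n/(2mD)$. We also have $J_M(p)\le2J(p)$, by \textbf{(H5)} and $J(p)>0$. Since $T\le(T/Z_\gamma^{2/\gamma})J(p)$, Proposition~\ref{prop:matched} gives $e(\nu)\le C_0n^{-\alpha/d}J(p)^{1/2}$. Complete the nodes of $\nu$ to $n$ distinct points in any way. Then \eqref{eq:optimal} gives \eqref{eq:main}. \qed

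\subsection{Random designs}

For prescribed nodes, we obtain the weights by the norming-set argument of \citet{jetter1999}. It uses Markov's inequality: a univariate polynomial $u$ of degree at most $r$ satisfies $\max_I\lvert u'\rvert\le2r^2\ell^{-1}\max_I\lvert u\rvert$ on any interval $I$ of length $\ell$ \citep[Chapter~4]{devore1993}. Recall that $2^s\ge4d\alpha^2$.

\begin{lemma}
\label{lem:signed}
If a finite set $\mathsf{Y}\subset\Q$ meets each of the $2^{ds}$ descendants of $\Q$ of side $2^{-s}\ell_\Q$, then some rule with nodes in $\mathsf{Y}$ satisfies \eqref{eq:matched} with $\Lambda=2$.
\end{lemma}

\begin{proof}
Let $q\in\Pol$, let $x$ maximise $\lvert q\rvert$ on $\Q$, and choose $y\in\mathsf{Y}$ in the same descendant as $x$. Markov's inequality in each coordinate gives
\[
\lvert q(x)-q(y)\rvert\le2d\alpha^22^{-s}\lvert q(x)\rvert\le\lvert q(x)\rvert/2.
\]
Hence $\lvert\int_\Q q\dd\Pi\rvert\le2\Pi(\Q)\max_{\mathsf{Y}}\lvert q\rvert$. The functional $q|_{\mathsf{Y}}\mapsto\int_\Q q\dd\Pi$ is therefore well defined on a subspace of $\ell^\infty(\mathsf{Y})$, with norm at most $2\Pi(\Q)$. A Hahn--Banach extension to $\ell^\infty(\mathsf{Y})$ is the required rule.
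\end{proof}

The remaining step is the union bound of \citet{brs2026}.

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Put $b=1/(2D^{s+1})$ and $M=\lfloor bn/\{(c+1)\log n\}\rfloor$. For all large $n$,
\[
M\ge M_0,\qquad M\ge\frac{bn}{2(c+1)\log n},\qquad J_M(p)\le2J(p),\qquad 2^{ds}DM\le n.
\]
Consider the descendants $s$ generations below the cells of $\Cells_M$. By \eqref{eq:cells}, there are at most $2^{ds}DM\le n$ of them. All descendants of a cell have mass at most $\tau_M$, so \textbf{(H3)}(iii) applies at each generation. With \eqref{eq:cells} and \textbf{(H3)}(i), each of these cubes thus has mass at least $D^{-s-1}\tau_M\ge b/M$. The probability that one of them contains no sample point is at most $n\exp(-bn/M)\le n^{-c}$.

Outside this event, Lemma~\ref{lem:signed} gives a $2$-matched rule at level $M$ on the sample, whose points are almost surely distinct. Proposition~\ref{prop:matched}, the inequality $T\le(T/Z_\gamma^{2/\gamma})J(p)$ and \eqref{eq:optimal} give the stated bound.
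\end{proof}

\end{document}
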